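# Secrecy Is Costly: Deterring Front-Running When Only the User Knows the Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A front-runner copies a pending blockchain transaction and takes its reward. PRECEDE, a recent defense, draws the first transaction with probability proportional to the $k$-th power of its bid, which lets a user price the attacker out. Its analysis gives the attacker full knowledge of the reward $R$. We ask what happens when the attacker can copy the transaction but only the user knows what it is worth.

We show that ignorance can greatly help the attacker. We consider one attacker, priors with finite support, and exponents that meet PRECEDE's anti-spam bound. Constants depend only on $k$ and the losing-fee rate. For every prior, the user's best equilibrium revenue is $\Theta(\mathbb E[R\,M(R)^k])$, where $M(r)=\max_{s\le r}s/\mathbb E[R\mid R\ge s]$.

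When each player moves once, no anonymous ordering rule whose fees lie between fixed multiples of the bids yields more than $O(\mathbb E[R\,M(R)])$, and the all-pay proportional lottery attains this order. For rewards in $[1,H]$, the user's worst-case share in this game is $\Theta(1/\log^kH)$ under PRECEDE and $\Theta(1/\log H)$ under the best such rule. On some priors, PRECEDE leaves the attacker a net $1-o(1)$ share in every perfect Bayesian equilibrium. Guaranteeing the user a constant share requires disclosing $\log_2\log_2H-O(1)$ bits about $R$. A constant number of further bits restores causal ordering, provided deterrence strictly beats accommodation when $R$ is public.

## 1. Introduction

Blockchains rely on users who find opportunities, such as arbitrage, and publish transactions that collect a reward for them. A published transaction is visible before it executes. An attacker can therefore copy it and pay to go first, an attack called *front-running* [2].

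Chen, Zheng, Li and Eyal [1] propose *PRECEDE* to make this attack unprofitable. A transaction with bid $b$ gets weight $b^k$, and a lottery over the weights selects the winner. The winner pays her bid, and each loser pays $\gamma$ times hers. A user who bids a suitable constant fraction of the reward $R$ leaves the attacker no profitable response, and she keeps the remainder at every scale of $R$.

In that analysis, the protocol is blind to $R$ but the attacker is not. Yet copying a transaction is easier than valuing it. A trade's profit may depend on an off-chain price or forecast that only its creator has. One might expect an attacker who knows less to be weaker.

The difficulty is that the bid becomes a *signal*. A deterring bid must be large relative to what the attacker believes the reward to be. If a small bid convinced her that the reward is small, users with large rewards would submit it too. She therefore has reason to attack small bids.

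We model this as the game of Chen et al. with a privately known reward (§3). We then determine the user's best equilibrium revenue for every finitely supported prior, up to factors depending only on $k$ and $\gamma$ (§4). The answer is a single quantity $\Phi_k$, which we call the *defensible value*. The upper bound covers every Bayes–Nash equilibrium, with any number of steps and transactions. The lower bound is a perfect Bayesian equilibrium of the two-step game.

Changing the ordering rule helps only partly (§5). In the two-step game, every anonymous rule with fees comparable to the bids is limited to $O(\Phi_1)$, even if it is tailored to the prior. The all-pay proportional lottery earns the user $\Omega(\Phi_1)$ without knowing the prior.

These bounds give the exponent $k$ a new role (§6). When rewards span $[1,H]$, PRECEDE leaves the user a worst-case share of $\Theta(1/\log^kH)$. A small losing-fee rate forces a large $k$ to prevent spam, and hence a faster decay. The remedy we identify is to disclose the reward's order of magnitude (§7).

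Our contributions are thus (1) a tight bound on PRECEDE's revenue for each prior; (2) a tight bound over the anonymous rules above; (3) the resulting worst-case rates; and (4) the number of bits of disclosure needed, up to an additive constant.

## 2. Related Work

Our starting point is PRECEDE [1]. We use its merging and deterrence results, which we state in §3. Its equilibrium analysis, like Hinnosaar's analysis of sequential contests [3], assumes a commonly known prize.

Another line of work hides transactions from attackers. Garimidi, Bonneau and Heimbach [4] point out that attackers can still race speculatively against encrypted transactions. Lin, Li and Lai [5] determine how much a mempool may leak about a trade before a sandwich attack pays. Their leak is exogenous, whereas our user chooses the bid that reveals her information. In our setting, disclosure can protect her.

In economics, signaling to a potential entrant goes back to Milgrom and Roberts [6]. Wärneryd [7] shows that an uninformed player can be the likelier winner of a simultaneous common-value contest. Hörner and Jamison [8] show that an uninformed bidder can outperform an informed one in repeated auctions. The idea that private information can be a handicap is thus not new.

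Closest to our game, Fu [9] studies the order of moves in a lottery contest between an informed and an uninformed player, including the case in which the informed player leads. We are not aware of earlier tight bounds on the leader's payoff for general priors and exponents, or over general contest rules.

Our proofs borrow three ideas. The user's incentive constraints are those of Myerson [10]. Comparing a type with the mean of all higher types is standard in adverse selection, as in Hendren's pooled price ratio [11]. Induction over truncated type sets appears in the work of Mailath, Okuno-Fujiwara and Postlewaite [12] on signaling games.

## 3. Model

We describe the participants (§3.1), the mechanisms (§3.2), and the game (§3.3).

### 3.1 Participants and Reward

A risk-neutral *user* and a risk-neutral *attacker* compete for a reward $R$. Whoever created the first transaction in the order receives $R$. As in [1], that transaction cannot decline the reward.

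The reward is drawn from a commonly known prior $F$ on $0<r_1<\dots<r_n$, with probabilities $f_i>0$. The user observes $R$, which we call her *type*. The attacker observes only the published bids.

### 3.2 Ordering Mechanisms

Fix the losing-fee rate $\gamma>0$, and denote
$$\gamma_-=\min\{1,\gamma\},\qquad \gamma_+=\max\{1,\gamma\},\qquad \theta=\gamma_-/\gamma_+ .$$

Under PRECEDE, a transaction with bid $b>0$ is first with probability proportional to $b^k$. It pays $b$ if it is first and $\gamma b$ otherwise. We assume throughout the anti-spam bound
$$k\ \ge\ \max\Bigl\{1,\ \frac{\ln 2}{\ln(1+\gamma)}\Bigr\}.\tag{1}$$
Chen et al. take $k>1$. We also allow $k=1$, which requires $\gamma\ge1$. The case $k=\gamma=1$ is the *all-pay proportional lottery*.

**Fact 1 (Merging [1, Theorem 2 and Proposition 1]).** *Replace a player's bids $b_j$ by the single bid $(\sum_jb_j^k)^{1/k}$. Both players' winning probabilities and the opponent's expected payment are unchanged. Her own expected payment does not increase.*

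For $k=1$ this is immediate: With total weight $W$, she pays $\gamma\sum_jb_j-(\gamma-1)\sum_jb_j^2/W$.

**Fact 2 (Deterrence [1, Lemma 1, Propositions 2 and 4]).** *Let $k>1$. An attacker who values the reward at $m$ and faces total weight $b^k>0$ has no profitable bid if and only if $b\ge cm$, where*
$$c=\Bigl(\frac{(k-1)^{k-1}}{\gamma k^k}\Bigr)^{1/k}\in\Bigl[\frac1{1+\gamma},\,1\Bigr).$$

We compare PRECEDE with the following class.

**Definition 1 (Admissible mechanism).** A mechanism maps each nonempty finite list of bids to a random order and to payments. It is *admissible* if it is anonymous, meaning that permuting the list permutes the outcome distribution accordingly, and if it charges each bid $b$ between $\gamma_-b$ and $\gamma_+b$.

An admissible mechanism may depend on $F$ and need not favor higher bids. PRECEDE is admissible, and so is the all-pay proportional lottery for every $\gamma$.

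### 3.3 Game and Goal

The players alternate for an even number of steps, starting with the user. In each step, a player may publish finitely many transactions and raise her earlier bids. The attacker can act only after the user has published. In the *two-step game*, each player moves once.

An *equilibrium* is a Bayes–Nash equilibrium in measurable, possibly randomized strategies. An equilibrium of the two-step game is *perfect Bayesian* (a PBE) if, after every action of the user, the attacker best responds to some belief on $\{r_1,\dots,r_n\}$. On the equilibrium path, this belief obeys Bayes' rule.

Denote by $\omega$ the complete transcript of play before the order is drawn. Let $x(\omega)$ be the user's winning probability, $p(\omega)$ her expected payment, and $m(\omega)=\mathbb E[R\mid\omega]$. Our goal is to bound the *value she wins* and her *revenue*:
$$V=\mathbb E[R\,x(\omega)],\qquad U=V-\mathbb E[p(\omega)]\ \le\ V .$$
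An equilibrium satisfies *Causal Ordering* if the attacker wins with probability zero.

## 4. Game-Theoretic Analysis

We define the defensible value (§4.1), bound all equilibria by it (§4.2), and construct an equilibrium that matches it (§4.3). We then turn to Causal Ordering (§4.4).

### 4.1 The Defensible Value

A defense worth buying for type $r_i$ is also worth buying for every higher type. If they all buy it, the attacker fights for a reward of $\mathbb E[R\mid R\ge r_i]$. Type $r_i$ can afford this fight only to the extent that $r_i$ is comparable to that mean. She may also imitate a lower type for whom the ratio is better.

**Definition 2 (Defensible value).** For $a\ge1$, let
$$\mu_i=\frac{r_i}{\mathbb E[R\mid R\ge r_i]},\qquad M_i=M(r_i)=\max_{j\le i}\mu_j,\qquad \Phi_a=\mathbb E\bigl[R\,M(R)^a\bigr].$$

A publicly known reward has $M=1$ and $\Phi_a=R$. Heavy tails make $M$ small: For a Pareto tail of index $\alpha>1$, the corresponding ratio is $1-1/\alpha$.

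We also write $S_i=\sum_{j\ge i}f_j$ and $T_i=\sum_{j\ge i}f_jr_j$, so that $r_iS_i=\mu_iT_i$.

### 4.2 Bounding Every Equilibrium

The attacker's last move puts a price on each winning probability.

**Lemma 1 (Price of winning).** *In every equilibrium under PRECEDE, with any number of steps, almost surely*
$$p(\omega)\ \ge\ \tfrac{\theta}{2}\,m(\omega)\,x(\omega)^{1+1/k}.$$

If the user paid less, the attacker would gain by adding one transaction that doubles the total weight. Appendix A has the proof.

The user's own incentives limit what she can be made to pay.

**Lemma 2 (From price to value).** *Let $a\ge1$ and $\kappa>0$. Suppose an equilibrium under an admissible mechanism satisfies $p(\omega)\ge\kappa\,m(\omega)\,x(\omega)^{1+1/a}$ almost surely. Then $V\le\kappa^{-a}\Phi_a$.*

The key is to weight each type's payment by $1/M(R)$. Incentive compatibility bounds the weighted payment above by $V$. Because the weight decreases in $R$, the price bounds it below, however the types pool. Appendix B has the proof.

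The two lemmas, with $a=k$ and $\kappa=\theta/2$, give the upper bound.

**Theorem 1 (Upper bound).** *Assume (1). For every finitely supported prior and any number of steps, every equilibrium under PRECEDE satisfies*
$$U\ \le\ V\ \le\ (2/\theta)^k\,\Phi_k .$$

### 4.3 A Matching Equilibrium

We now consider the two-step game. Denote $D=4k\gamma_+^2$. We first show that a small bid earns something even against an attacker who overestimates the reward.

**Lemma 3 (Safe bid).** *Let $0<r\le m$. Some single bid earns type $r$ at least $\frac r2\bigl(\frac r{Dm}\bigr)^k$ against every best response of an attacker whose posterior mean is at most $m$.*

Appendix C has the proof. Taking $m=r_n$ shows that, in every PBE, every type has positive revenue and thus publishes with probability one.

An *$m$-offer* is a pair $(b,x)$ with $b>0$, such that some possibly randomized best response to the bid $b$, at posterior mean $m$, leaves the user winning probability $x$. The offer's *line* gives each type's revenue:
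$$\ell(r)=xr-b\bigl(x+\gamma(1-x)\bigr).$$

**Lemma 4 (Offers).**

1. *If $\ell$ is the line of an $m$-offer and $0<m'\le m$, then some $m'$-offer has a parallel line $\ell'\ge\ell$.*
2. *For $0<r\le m$, the maximum $v(r,m)$ of $\ell(r)$ over $m$-offers exists. It is nonincreasing in $m$ and is at least $\frac r2\bigl(\frac r{Dm}\bigr)^k$.*
3. *If $\ell$ is the line of an $m$-offer and $0<w<\ell(r)$, then some $m$-offer has a line $\ell'$ with $\ell'(r)=w$ and no larger slope.*

These follow from the scale invariance, continuity and monotonicity of the attacker's best responses. Appendix D has the proof.

Denote by
$$g_t=v\bigl(r_t,\ \mathbb E[R\mid R\ge r_t]\bigr)>0$$
the revenue that type $r_t$ could earn if the attacker learned only that $R\ge r_t$. We show that one equilibrium gives all types these revenues simultaneously.

A *menu for $i$* partitions $\{i,\dots,n\}$ into blocks of consecutive indices. It assigns each block an $m$-offer, where $m$ is the conditional mean of $R$ on that block. We require that each type $r_t$ with $t\ge i$ weakly prefers her block's line to the menu's other lines, and earns at least $g_t$ from it.

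**Lemma 5 (Menu existence).** *A menu for $i$ exists for every $1\le i\le n$.*

We add types from the top down. Each new type pools with an interval of types above her, and the remaining types fall back to a menu constructed earlier. Appendix E has the proof.

**Theorem 2 (Matching equilibrium).** *Assume (1). For every finitely supported prior, the two-step game under PRECEDE has a PBE in which each player publishes at most one transaction and each type $r_t$ earns at least $\frac{r_t}2(M_t/D)^k$. In particular,*
$$U\ \ge\ \frac{\Phi_k}{2D^k}.$$

The user follows a menu for $1$, and the attacker attributes any other action to the highest type. Appendix F has the proof. It also shows that the same outcome is a Bayes–Nash equilibrium outcome for any number of steps.

### 4.4 Causal Ordering

Causal Ordering fails under much milder uncertainty than heavy tails.

**Proposition 1 (Loss of Causal Ordering).** *Assume (1) and $k>1$. If $\mathbb E[R]\ge r_1/c$, then no PBE of the two-step game under PRECEDE satisfies Causal Ordering.*

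*Proof.* Suppose one does. Every type publishes, and the attacker almost surely abstains, since any transaction has a positive chance of winning. Facts 1 and 2 then give $p(\omega)\ge c\,m(\omega)$ almost surely. All types win with certainty and can imitate each other, so they have the same expected payment. This payment is at least $c\,\mathbb E[R]\ge r_1$, contradicting the positive revenue of type $r_1$. ∎

Chen et al. recommend $k=3.010$, which gives $c\approx0.830$ on Uniswap V2 and $c\approx0.555$ on V3. Causal Ordering thus fails once the mean reward reaches $1.21$ and $1.81$ times the smallest reward, respectively.

## 5. General Ordering Rules

An anonymous mechanism cannot distinguish the user's transactions from copies of them. This alone puts a price on winning.

**Lemma 6 (Universal price).** *In every equilibrium of the two-step game under an admissible mechanism, almost surely $p(\omega)\ge\frac\theta4\,m(\omega)\,x(\omega)^2$.*

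*Proof.* Consider a transcript with $x=x(\omega)>0$ and $m=m(\omega)$. Let $L$ be the sum of the user's bids. Conditioned on $\omega$, the attacker's revenue is at most $(1-x)m$.

She could instead publish $N=\lfloor2/x\rfloor$ copies of the user's list of bids. By anonymity, each of the $N+1$ identical groups is equally likely to contain the winner. Her gain is therefore at least
$$m\Bigl(x-\frac1{N+1}\Bigr)-\gamma_+NL\ \ge\ \frac{mx}2-\frac{2\gamma_+L}{x}.$$
She can sample her equilibrium response and switch exactly when this expression is positive. Hence it is almost surely nonpositive, so $L\ge mx^2/(4\gamma_+)$. Finally, $p(\omega)\ge\gamma_-L$. ∎

Applying Lemma 2 with $a=1$, and Theorem 2 with $k=\gamma=1$, gives the following.

**Theorem 3 (Optimal rule up to a constant).** *Fix any finitely supported prior and consider the two-step game.*

1. *Every equilibrium under every admissible mechanism has $U\le V\le4\Phi_1/\theta$.*
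2. *The all-pay proportional lottery has a PBE with $U\ge\Phi_1/8$.*

Thus, comparing best equilibria, one prior-independent mechanism is within a factor $32/\theta$ of the optimal revenue on every prior. This guarantee concerns revenue rather than Causal Ordering, and it uses a mechanism that charges losers their full bids.

## 6. Parameter Selection and User Revenue

We relate the defensible value to monopoly pricing (§6.1) and derive the worst-case shares (§6.2).

### 6.1 Comparison with Monopoly Revenue

Denote by $\mathrm{Rev}=\max_ir_iS_i$ the revenue of the best posted price for a buyer with value $R$.

**Proposition 2 (Monopoly bounds).** *We have $\mathrm{Rev}\le\Phi_1\le2\sqrt{\mathrm{Rev}\cdot\mathbb E[R]}$. For $k>1$, we have $\Phi_k\le\frac k{k-1}\mathrm{Rev}$.*

*Proof.* For every $j$, $\Phi_1\ge\mu_jT_j=r_jS_j$. Since $T_i$ decreases in $i$, we have $M_i\le\min\{1,\mathrm{Rev}/T_i\}$. Using $f_ir_i=T_i-T_{i+1}$ with $T_{n+1}=0$,
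$$\Phi_a\le\int_0^{\mathbb E[R]}\min\{1,\mathrm{Rev}/t\}^a\,dt .$$
For $a=1$, bound the integrand by $\sqrt{\mathrm{Rev}/t}$. For $a=k>1$, extend the integral to infinity. ∎

With a public reward, PRECEDE protects a constant fraction of the mean. With a private reward and $k>1$, it protects at most a constant multiple of the monopoly revenue.

### 6.2 Worst-Case Shares

Define a mechanism's *share* on a prior as the supremum of $U/\mathbb E[R]$ over the PBEs of its two-step game, or zero if there are none.

**Theorem 4 (Worst-case shares).** *Fix $k$ and $\gamma$ satisfying (1), and let $H\ge2$. The infimum of the share over finitely supported priors on $[1,H]$ is $\Theta(1/\log^kH)$ for PRECEDE. It is $\Theta(1/\log H)$ when the admissible mechanism is optimized separately for each prior.*

The lower bounds follow from Proposition 2. The hard priors are supported on powers of two, and each scale's contribution to $\mathbb E[R]$ decays polynomially toward the top. Appendix G has the proof.

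At the Uniswap V2 rate $\gamma=0.259$ measured in [1], condition (1) forces $k>3$. Every permitted exponent then gives a worst-case share of $O(1/\log^3H)$.

Nearly all the value the user loses on these priors becomes the attacker's profit.

**Corollary 1 (Attacker's share).** *Assume (1). For each $H\ge2$, there is a prior on $[1,H]$ such that, in every PBE of the two-step game under PRECEDE, the attacker's expected revenue is at least $\bigl(1-O(\log^{-k/2}H)\bigr)\mathbb E[R]$.*

*Proof.* Let $\varepsilon=V/\mathbb E[R]>0$. For the prior of Appendix G with $a=k$, Theorem 1 gives $\varepsilon=O(\log^{-k}H)$. Every type publishes. Since $U\ge0$, the expected sum of the user's bids is at most $V/\gamma_-$.

Always publishing $N$ copies of the user's bids thus earns the attacker at least
$$\Bigl(1-\frac1{N+1}-\frac{N\varepsilon}\theta\Bigr)\mathbb E[R].$$
With $N=\lfloor\sqrt{\theta/\varepsilon}\rfloor$, this is at least $(1-2\sqrt{\varepsilon/\theta})\,\mathbb E[R]$. ∎

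In the deterrence equilibrium of [1], where she knows $R$, the same attacker earns zero.

## 7. Disclosure

We finally ask how much must be revealed to restore the defense. A *$K$-valued disclosure* is a public signal $\sigma$ with $K$ possible values. It is drawn before play from a fixed distribution given $R$, and the user cannot falsify it.

Normalize a publicly known reward to $1$. Following [1], let $u_{\mathrm{acc}}\ge0$ be the supremum of the user's revenue over bids $0<b<c$, when the attacker plays her smallest best response. Deterrence strictly beats accommodation when $1-c>u_{\mathrm{acc}}$. This holds, for example, if $k\ge\max\{2,e^{1/\gamma}/\gamma\}$ [1, Lemmas 2 and 3].

**Theorem 5 (Disclosure threshold).** *Consider the two-step game, and let $H\ge2$.*

1. *There is a prior on $[1,H]$ such that every $K$-valued disclosure, every admissible mechanism (possibly depending on $\sigma$), and every equilibrium satisfy*
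$$V\le\frac8\theta\sqrt{\frac{2K}{\log_2H}}\ \mathbb E[R].$$
2. *Assume (1), $k>1$, and $1-c>u_{\mathrm{acc}}$. Fix $1<\rho<1/(c+u_{\mathrm{acc}})$ and disclose $\lceil\log_\rho R\rceil$. For every finitely supported prior on $[1,H]$, PRECEDE has a PBE in which the user publishes one transaction, the attacker abstains, and each type $r$ earns at least $(1-c\rho)r>0$.*

Each value of the signal contributes at most the original monopoly revenue, which gives the first part. In the second, types sharing a signal are close enough to pool on one deterring bid. Appendix H has the proof.

The second disclosure takes at most $1+\lceil\log_\rho H\rceil$ values. Under its hypotheses, $\log_2\log_2H\pm O(1)$ bits are therefore necessary and sufficient for a constant share.

## 8. Conclusion

Deterring a front-runner depends on her knowing roughly what the reward is worth. When only the user knows, PRECEDE's best equilibrium revenue is $\Theta(\Phi_k)$, and in the two-step game the best admissible mechanism achieves $\Theta(\Phi_1)$. Both can be vanishing fractions of the expected reward. A credible public estimate of the reward's scale restores the defense wherever deterrence was strictly optimal.

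We have not optimized the constants. We also leave open whether some ordering rule attains $\Omega(\Phi_1)$ when losers must pay exactly a fraction $\gamma<1$ of their bids.

## Appendix A. Proof of Lemma 1

Fix a transcript and abbreviate $x=x(\omega)$ and $m=m(\omega)$. If the user published nothing, then $x=0$ and the claim holds. Otherwise, let $b^k$ and $y^k$ be the total weights of the user and the attacker, and let
$$z=(b^k+y^k)^{1/k}=b\,x^{-1/k}.$$

Suppose the attacker adds a transaction with bid $z$ in her last step. It wins with probability $1/2$ and halves every other transaction's winning probability. Her expected reward thus grows by $mx/2$.

The new transaction costs $(1+\gamma)z/2$ in expectation. Any other transaction of hers, with bid $y_j\le z$ and former winning probability $q_j$, changes its expected payment by $(\gamma-1)q_jy_j/2$. These changes sum to at most $(\gamma_+-1)z/2$. Her total extra cost is therefore at most $\gamma_+z$.

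She can sample her last action as usual and add this transaction exactly when the resulting transcript has $mx/2>\gamma_+z$. In equilibrium, that event has probability zero. Hence, almost surely,
$$b\ge\frac{m\,x^{1+1/k}}{2\gamma_+}.$$
Since $k\ge1$, the user's bids sum to at least $b$. Thus $p(\omega)\ge\gamma_-b$, which gives the claim. ∎

## Appendix B. Proof of Lemma 2

Let $X_i=\mathbb E[x(\omega)\mid R=r_i]$ and $P_i=\mathbb E[p(\omega)\mid R=r_i]$, with $X_0=P_0=0$. Each $P_i$ is finite, because the user can abstain. We bound the weighted payment $\sum_if_iP_i/M_i$ from both sides and then combine the bounds.

*Step 1: The user's incentives.* Type $r_i$ can follow the strategy of type $r_j$, or abstain ($j=0$), and earn $r_iX_j-P_j$. Hence $r_iX_i-P_i\ge r_iX_j-P_j$.

Adding the two constraints between adjacent types shows that $\Delta_i:=X_i-X_{i-1}\ge0$. The constraint with $j=i-1$ gives $P_i-P_{i-1}\le r_i\Delta_i$, so $P_i\le\sum_{j\le i}r_j\Delta_j$.

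Since $M_i$ is nondecreasing and $r_jS_j\le M_jT_j$,
$$\sum_i\frac{f_iP_i}{M_i}\le\sum_jr_j\Delta_j\sum_{i\ge j}\frac{f_i}{M_i}\le\sum_j\Delta_j\frac{r_jS_j}{M_j}\le\sum_j\Delta_jT_j=V.\tag{2}$$

*Step 2: The price.* The function $1/M(r)$ is nonincreasing in $r$. Chebyshev's association inequality, applied to the distribution of $R$ given $\omega$, yields
$$m(\omega)\,\mathbb E[1/M(R)\mid\omega]\ \ge\ \mathbb E[R/M(R)\mid\omega].$$
Together with the hypothesis, this gives
$$\sum_i\frac{f_iP_i}{M_i}=\mathbb E\Bigl[\frac{p(\omega)}{M(R)}\Bigr]\ge\kappa\,\mathbb E\Bigl[\frac{R\,x(\omega)^{1+1/a}}{M(R)}\Bigr]\ge\kappa A,\tag{3}$$
where $A=\sum_if_ir_iX_i^{1+1/a}/M_i$. The last step is Jensen's inequality conditioned on $R$.

*Step 3: Combining the bounds.* Equations (2) and (3) give $A\le V/\kappa$. By Hölder's inequality,
$$V=\sum_if_ir_i\Bigl(\frac{X_i^{1+1/a}}{M_i}\Bigr)^{\frac a{a+1}}\bigl(M_i^a\bigr)^{\frac1{a+1}}\le A^{\frac a{a+1}}\Phi_a^{\frac1{a+1}}\le\Bigl(\frac V\kappa\Bigr)^{\frac a{a+1}}\Phi_a^{\frac1{a+1}}.$$
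Rearranging gives $V\le\kappa^{-a}\Phi_a$. ∎

## Appendix C. Proof of Lemma 3

Let $\xi=(r/(Dm))^k\le1/4$, and let the user bid $b=2k\gamma_+m\,\xi^{1+1/k}$. She pays at most $\gamma_+b=\xi r/2$. It suffices to show that every pure best response, at any posterior mean $m'\le m$, leaves her a winning probability $x\ge\xi$.

By Fact 1, we may take this response to be a single bid $y\ge0$, with $y=0$ denoting abstention. Then $x=b^k/(b^k+y^k)$, and the attacker earns
$$(1-x)(m'-y)-\gamma xy.\tag{4}$$
This is negative for $y>m'$, so $y\le m'$.

If $x>1/2$, we are done. Otherwise $y>0$, and the first-order condition of (4) reads
$$kx(1-x)\bigl(m'-(1-\gamma)y\bigr)=y(1-x+\gamma x).$$
The left side is at most $kx(1-x)\gamma_+m$, and the right side is at least $y(1-x)$. Thus $y\le k\gamma_+mx$, and
$$b=y\Bigl(\frac x{1-x}\Bigr)^{1/k}\le2k\gamma_+m\,x^{1+1/k}.$$
By the choice of $b$, this implies $x\ge\xi$. ∎

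## Appendix D. Proof of Lemma 4

*Part 1.* Scaling $b$, $y$ and the posterior mean by a common factor scales (4) and preserves $x$. So if $(b,x)$ is an $m$-offer, then $(bm'/m,x)$ is an $m'$-offer. Its line has the same slope and a weakly smaller payment.

For the other parts, fix $m$ and let $I(b)$ be the set of $x$ for which $(b,x)$ is an $m$-offer. We use three properties.

First, the attacker maximizes (4) over $y\in[0,m]$, and (4) is jointly continuous in $b>0$ and $y$. By Berge's maximum theorem, and because she may randomize, $I(b)$ is a nonempty compact interval and $I$ has a closed graph over $b>0$.

Second, $\max I(b)\to0$ as $b\to0$. Indeed, the revenue from bidding $\sqrt b$ tends to $m$, while a response that leaves the user probability $x$ earns at most $(1-x)m$.

Third, if $b'<b$, $x'\in I(b')$ and $x\in I(b)$, then $x'\le x$. To see this, rescale both problems so that the user bids $1$. The rewards become $m/b'$ and $m/b$. Adding the two optimality conditions cancels the payments and leaves $(x-x')(m/b'-m/b)\ge0$.

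*Part 2.* Lemma 3 supplies an offer with the stated positive revenue; call that bound $\varepsilon$. Every offer with $\ell(r)\ge\varepsilon$ has $b\le r/\gamma_-$ and $x\ge\varepsilon/r$. By the second property, these bids are bounded away from zero. Such offers therefore form a compact set, and the maximum exists. Part 1 gives monotonicity in $m$.

*Part 3.* Let $(b^*,x^*)$ be the given offer. On $(0,b^*]$, the correspondence $b\mapsto I(b)\cap[0,x^*]$ has a closed graph and, by the third property, nonempty interval values in $[0,1]$. Its graph is therefore connected. Type $r$'s revenue is continuous on this graph, exceeds $w$ at $(b^*,x^*)$, and tends to zero as $b\to0$. It thus equals $w$ at some offer with $x\le x^*$. ∎

## Appendix E. Proof of Lemma 5

We construct menus $\mathcal M_n,\dots,\mathcal M_1$ in turn. Denote by $\ell_t$ the line that $\mathcal M_t$ assigns to its lowest type $r_t$. We maintain the invariant
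$$\ell_t(r_t)\ge\ell_{t+1}(r_t)\qquad\text{for }t<n.\tag{5}$$

The menu $\mathcal M_n$ consists of an $r_n$-offer that attains $g_n$. Now fix $i<n$, and suppose $\mathcal M_{i+1},\dots,\mathcal M_n$ have been constructed.

*Step 1: Choosing the lowest block.* Let $\ell^*$ be the line of an $\mathbb E[R\mid R\ge r_i]$-offer with $\ell^*(r_i)=g_i$. We choose a reference line $\lambda$ and an index $j>i$.

- If $\ell_{i+1}(r_i)\ge g_i$, set $\lambda=\ell_{i+1}$ and $j=i+1$.
- Otherwise, set $\lambda=\ell^*$. Let $j$ be the least index above $i$ with $\lambda(r_j)\le\ell_j(r_j)$, or $j=n+1$ if there is none.

The new block is $B=\{i,\dots,j-1\}$; denote its mean by $m_B$. In both cases the following hold.

(a) The line $\lambda$ belongs to an $m$-offer with $m\ge m_B$.

(b) For $t\in B$, we have $\lambda(r_t)\ge g_t$. If also $t<n$, then $\lambda(r_t)\ge\ell_{t+1}(r_t)$.

(c) If $j\le n$, then $\lambda(r_j)\le\ell_j(r_j)$.

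For (a), the first case has $m\ge r_{i+1}>r_i=m_B$, and the second has $m=\mathbb E[R\mid R\ge r_i]\ge m_B$. For $t=i$, (b) follows from the case distinction. For $i<t<j$, the minimality of $j$ gives $\lambda(r_t)>\ell_t(r_t)$, and we apply $\ell_t(r_t)\ge g_t$ and (5). Property (c) holds by construction.

If $j\le n$, then (b) at $t=j-1$ and (c) show that $\lambda-\ell_j$ is nonnegative at $r_{j-1}$ and nonpositive at $r_j$. Hence
$$\operatorname{slope}(\lambda)\le\operatorname{slope}(\ell_j),\qquad\text{and}\qquad\lambda\ge\ell_j\ \text{ on }(0,r_{j-1}].\tag{6}$$

*Step 2: Choosing the block's offer.* By (a) and Lemma 4(1), some $m_B$-offer has a line $\lambda'\ge\lambda$ parallel to $\lambda$. If $j=n+1$ or $\lambda'(r_j)\le\ell_j(r_j)$, set $\ell_i=\lambda'$.

Otherwise, $0<\ell_j(r_j)<\lambda'(r_j)$. Lemma 4(3) gives an $m_B$-offer whose line $\ell_i$ has $\ell_i(r_j)=\ell_j(r_j)$ and slope at most that of $\lambda$. By (c), this line lies weakly above $\lambda$ to the left of $r_j$.

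In every case,
$$\ell_i(r_t)\ge\lambda(r_t)\qquad\text{for }t\in B.\tag{7}$$
If $j\le n$, we also have $\ell_i(r_j)\le\ell_j(r_j)$, so the slope bound in (6) gives
$$\ell_i\le\ell_j\qquad\text{on }[r_j,\infty).\tag{8}$$
Let $\mathcal M_i$ consist of $B$ with this offer, together with $\mathcal M_j$ if $j\le n$.

*Step 3: Verification.* By (b) and (7), each type $r_t$ with $t\in B$ earns at least $g_t$, and (5) holds at $t=i$. If $j=n+1$, there is only one block and we are done.

Otherwise, the types with $t\ge j$ keep their revenues from $\mathcal M_j$. By (8), the new line offers them no more than $\ell_j$, which was already available to them.

It remains to check that no type in $B$ prefers a line $\ell$ of $\mathcal M_j$. If $\ell$ belongs to a block other than the lowest one of $\mathcal M_j$, then $\ell(r_j)\le\ell_j(r_j)$ and $\ell(r_s)\ge\ell_j(r_s)$ for some $s>j$. So every line of $\mathcal M_j$ lies weakly below $\ell_j$ to the left of $r_j$. For $t\in B$, (6) and (7) now give
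$$\ell(r_t)\le\ell_j(r_t)\le\lambda(r_t)\le\ell_i(r_t).$$
This completes the induction. ∎

## Appendix F. Proof of Theorem 2

Each type publishes the bid of her block in $\mathcal M_1$. The attacker answers that bid with a best response that defines the block's offer, using at most one transaction by Fact 1. After any other action, she believes that $R=r_n$ and plays her smallest single-bid best response.

*Step 1: The attacker's optimality.* If only one block uses a bid, the posterior mean is that block's mean, and the response is optimal.

Suppose several blocks use the same bid $b$. Each of their types $r$ earns $x\bigl(r-(1-\gamma)b\bigr)-\gamma b>0$, so she strictly prefers a larger $x$ at this bid. Since no type prefers another block's line, these offers have the same $x$.

Their responses then have the same expected payment, as a costlier one could not be optimal at any mean. Any one of them is thus optimal at each of these blocks' means. The attacker's revenue is affine in the mean, so it is also optimal at their weighted average, the true posterior mean. We use that response.

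*Step 2: The user's optimality.* No type gains from another block's bid or from abstaining. By Fact 1 and Lemma 4(2), any other action earns type $r_t$ at most $v(r_t,r_n)\le g_t$. The profile is therefore a PBE.

*Step 3: Revenue.* Let $U_s=r_sX_s-P_s$ be the revenue of type $r_s$. By Lemma 4(2), $U_s\ge g_s\ge\frac{r_s}2(\mu_s/D)^k$. For $s\le t$, type $r_t$ can imitate type $r_s$, so
$$U_t\ge r_tX_s-P_s\ge\frac{r_t}{r_s}U_s\ge\frac{r_t}2\Bigl(\frac{\mu_s}D\Bigr)^k.$$
Maximizing over $s\le t$ proves the theorem.

For a longer game, let both players wait until their last steps, and let the attacker treat any earlier publication as an off-menu action. Steps 1 and 2 show that this is a Bayes–Nash equilibrium with the same outcome. ∎

## Appendix G. Proof of Theorem 4

By Theorems 1–3, it suffices to show that the infimum of $\Phi_a/\mathbb E[R]$ is $\Theta(\log^{-a}H)$ for each fixed $a\ge1$.

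*Lower bound.* We have $\Pr[R\ge t]\le\mathrm{Rev}/t$ and $\mathrm{Rev}\ge1$. Integrating over $t\in[0,H]$ gives $\mathbb E[R]\le(1+\ln H)\,\mathrm{Rev}$. Jensen's inequality with weights $f_ir_i/\mathbb E[R]$, together with Proposition 2, yields
$$\frac{\Phi_a}{\mathbb E[R]}\ge\Bigl(\frac{\Phi_1}{\mathbb E[R]}\Bigr)^a\ge(1+\ln H)^{-a}.$$

*Upper bound.* Let $n=1+\lfloor\log_2H\rfloor$, $r_i=2^{i-1}$ and $d_i=n+1-i$. Choose the probabilities so that $f_ir_i=Zd_i^a$, where $Z$ is a normalizing constant. Then
$$r_iS_i=Z\sum_{j\ge i}2^{i-j}d_j^a\le2Zd_i^a,\qquad T_i=Z\sum_{d=1}^{d_i}d^a\ge\frac{Zd_i^{a+1}}{a+1}.$$
Thus $\mu_i\le2(a+1)/d_i$. This bound increases in $i$, so it also bounds $M_i$. It follows that $\Phi_a\le Zn\,(2(a+1))^a$. Dividing by $\mathbb E[R]=T_1$,
$$\frac{\Phi_a}{\mathbb E[R]}\le\frac{2^a(a+1)^{a+1}}{n^a}.$$
Since $n\ge\log_2H$, this completes the proof. ∎

## Appendix H. Proof of Theorem 5

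*Part 1.* Let $n=1+\lfloor\log_2H\rfloor$ and $r_i=2^{i-1}$, and choose $f_ir_i=Z$ for all $i$. Then $\mathbb E[R]=nZ$ and $\mathrm{Rev}(F)\le2Z$.

Let $\pi_\sigma>0$ be the probability of signal $\sigma$, and let $F_\sigma$ be the posterior. Play after $\sigma$ is an equilibrium for the prior $F_\sigma$. Moreover,
$$\pi_\sigma\mathrm{Rev}(F_\sigma)=\max_r\ r\Pr[R\ge r,\ \sigma]\le\mathrm{Rev}(F).$$
Theorem 3, Proposition 2 and the Cauchy–Schwarz inequality give
$$V\le\frac8\theta\sum_\sigma\sqrt{\mathrm{Rev}(F)\,\pi_\sigma\,\mathbb E[R\mid\sigma]}\le\frac8\theta\sqrt{K\,\mathrm{Rev}(F)\,\mathbb E[R]}\le\frac8\theta\sqrt{\frac{2K}n}\ \mathbb E[R].$$
Finally, $n\ge\log_2H$.

*Part 2.* Fix a signal, and let $\bar r$ be the largest type that produces it. Every type $r$ with this signal satisfies $\bar r/\rho\le r\le\bar r$.

All these types bid $c\bar r$, and the attacker abstains. Her posterior mean is at most $\bar r$, so this is optimal by Facts 1 and 2. After any other action, she believes that $R=\bar r$ and plays her smallest single-bid best response.

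Type $r$ earns $r-c\bar r$, which satisfies
$$r-c\bar r\ge(1-c\rho)r>0\qquad\text{and}\qquad r-c\bar r\ge(1/\rho-c)\bar r>u_{\mathrm{acc}}\bar r .$$

Consider a deviation of total weight $b^k>0$. By Fact 1, it earns no more than the single bid $b$ would against the same response. If $b\ge c\bar r$, the attacker abstains, and the deviation earns at most $r-c\bar r$. If $b<c\bar r$, it earns type $r$ no more than it would earn type $\bar r$, which is at most $u_{\mathrm{acc}}\bar r$. Abstaining earns zero. No deviation is profitable, so the profile is a PBE. ∎
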